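# Undecidability of the Relation Between Antichain-Realizable Atoms and Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyu, Clark and Raviv introduced antichain-realizable systems, a class of finite systems whose partial information atoms are fixed by construction. They showed that in this class the mutual information is not a function of the atoms. One may still hope to describe which values of the mutual information the atoms allow. We prove that, for every fixed number $n\ge100$ of sources, no algorithm decides whether a rational value is compatible with a rational atom vector in this class. This holds even when every atom is at most one bit and only two atoms vary. It is also undecidable whether a given rational is the infimum of the compatible values. This infimum need not be attained, and it has no formula built from arithmetic, exponentials, logarithms and finite-dimensional optimization. The proofs rest on a universality theorem, which translates constraints on Boolean functions of independent random variables into a single atom vector.

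## I. Introduction

Partial Information Decomposition (PID) [1] asks how the information that sources $\mathbf S=(S_1,\dots,S_n)$ hold about a target $T$ is divided among them. It attaches an *atom* to each antichain of source groups. The whole-equals-sum-of-parts (WESP) rule requires the atoms to add up to $I(\mathbf S;T)$. Several natural sets of requirements on the atoms are known to be inconsistent [2]–[4]; see [5] for a survey.

Lyu, Clark and Raviv [6], following their axiomatic result [7], found an obstruction that needs no redundancy measure. They consider systems built from latent components, in which a source group either recovers a target component or learns nothing about it. The atoms can then be read off from the construction. Two such systems have the same atoms but mutual informations of 2 and 3 bits, so no function can replace the sum in WESP.

Their result leaves room for a weaker replacement, such as a system of sharp inequalities between the whole and the parts. We therefore ask: *can one tell which values of the mutual information are compatible with given atoms?*

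We show that one cannot, in exactly the model of [6]. First, we prove a universality theorem (Theorem 1). Any finite list of conditional-average constraints on Boolean functions of independent variables, each of entropy at most one bit, can be compiled into an atom vector. The constraints have a finite solution exactly when the mutual information can meet an explicit lower bound. Second, we deduce that compatibility is undecidable for each fixed $n\ge100$ (Theorem 2), and that for these $n$ the best lower bound has no closed form (Corollary 1). If $n$ is part of the input, undecidability already holds for atoms in $\{0,1\}$ (Corollary 2).

The closest earlier results concern information inequalities. Li proved undecidability for conditional affine information inequalities [8]. Li [9] and Kühne and Yashfe [10] proved it for conditional independence implication, and Yashfe [11] for membership in the closed entropy cone. In those problems the input prescribes joint entropies or dependences directly, and the number of variables is part of the input. An atom vector gives much less control: it does not prescribe dependences, nor even how an atom splits into components. Our proof does not use those results.

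The correspondence between antichains and secret sharing is due to Rauh [12]. We also borrow additive secret sharing [13], the masking of circuit wires by shares [14], and Trakhtenbrot's idea of encoding halting by the existence of a finite model [15].

Section II recalls the model. Section III proves universality, Section IV derives undecidability, and Section V discusses the scope of the results. The lemmas are proved in the Appendix.

## II. Antichain-Realizable Atoms

### A. The model

Logarithms are in base 2, and $h$ is the binary entropy function. A bit is *fair given* $Y$ if it is uniform and independent of $Y$. A value is *possible* if it has positive probability. Let $\mathcal A_n$ be the set of nonempty antichains of nonempty subsets of $[n]$.

**Definition 1** (Antichain-realizable system [6, Def. 6 and Lemma 4]). A *system* consists of random variables $x_1,\dots,x_N$ on finite alphabets, called *components*, and index sets $J_1,\dots,J_n$ and $J_T\subseteq\bigcup_iJ_i$. The sources are $S_i=(x_j)_{j\in J_i}$ and the target is $T=(x_j)_{j\in J_T}$. We require:

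- (i) every component that is a function of $T$ has its index in $J_T$;
- (ii) the components of each source are mutually independent;
- (iii) for $j\in J_T$ and $B\subseteq[n]$, the component $x_j$ is either a function of $S_B$ or independent of $S_B$.

The *label* of a nonconstant target component is the antichain of minimal sets $B$ for which $S_B$ determines it. If $U_\alpha$ is the tuple of target components with label $\alpha$, the *atom* at $\alpha$ is $\Pi(\alpha)=H(U_\alpha)$.

The sources determine the target, so
$$I(\mathbf S;T)=H(T)\le\sum_\alpha\Pi(\alpha).\tag{1}$$

### B. Compatible values

**Definition 2** (Compatible values and floor). For $\pi\in\mathbb R^{\mathcal A_n}$, let $\mathcal I(\pi)$ be the set of values $I(\mathbf S;T)$ over all systems with $\Pi=\pi$. If this set is nonempty, the *floor* of $\pi$ is $\mu(\pi)=\inf\mathcal I(\pi)$.

The witness pair of [6] shows that $\{2,3\}\subseteq\mathcal I(\pi)$ when $\pi$ has unit atoms at $\{1\}\{23\}$, $\{2\}\{13\}$ and $\{3\}\{12\}$ and is zero elsewhere.

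**Remark 1.** Condition (iii) hides components only one at a time. For independent uniform bits $x_1,x_2,x_3$, take $S_1=(x_1,x_2)$, $S_2=(x_3,x_1\oplus x_2\oplus x_3)$ and $T=(S_1,S_2)$. This is a system, yet the tuples $U_{\{1\}}$ and $U_{\{2\}}$ are dependent. A lower bound on $\mu$ must allow for such splittings. We control them by keeping every atom at most one bit.

## III. Universality of Atom Vectors

**Definition 3** (Averaging program). A *program* has $d$ variables, $m$ *wires* with scopes $A_1,\dots,A_m\subseteq[d]$, and finitely many constraints $(\varphi,B)$, where $\varphi:\{0,1\}^m\to\mathbb Z$ and $B\subseteq[d]$.

A *solution* with *budgets* $a\in(0,1]^d$ consists of independent variables $X_1,\dots,X_d$ on countable alphabets, with $H(X_i)\le a_i$, and Boolean functions $f_i(X_{A_i})$ such that every constraint satisfies
$$\mathbb E[\varphi(f_1,\dots,f_m)\mid X_B]=0\quad\text{almost surely}.$$
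The solution is *finite* if its alphabets are finite.

**Theorem 1** (Universality). *From a program one can compute integers $p,s,n_0$ and, for each $n\ge n_0$, distinct antichains $\alpha_1,\dots,\alpha_{d+p+s}\in\mathcal A_n$ with the following property. For $a\in(0,1]^d$, let $\pi_a$ equal $a_i$ at $\alpha_i$ for $i\le d$, equal $1$ at the other $p+s$ antichains, and vanish elsewhere. Put $r_a=p+\sum_{i\le d}a_i$. Then:*

1. *$\mathcal I(\pi_a)$ is contained in $[r_a,r_a+s]$ and contains $r_a+s$;*
2. *$r_a\in\mathcal I(\pi_a)$ if and only if the program has a finite solution with budgets $a$;*
3. *$\mu(\pi_a)=r_a$ if and only if the program has a solution with budgets $a$.*

The construction has three stages. We rewrite the program as a circuit whose values are hidden by masks. We then characterize the executions of this circuit by independence statements. Finally, we turn these statements into antichain labels.

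### A. Masked circuits

Within circuits, bits are added modulo 2.

**Definition 4** (Masked circuit). The *items* of a masked circuit are inputs $X_1,\dots,X_{d'}$ followed by four *bits* for each gate $t=1,2,\dots$. These bits are three *masks* $M_t^1,M_t^2,M_t^3$ and an *output* $W_t$. Inputs and masks are called *base items*.

Let $E_t$ be the set of items preceding gate $t$. A set of items is *sparse* if it contains at most two bits of each gate. Each gate has a sparse argument set $\Gamma_t\subseteq E_t$. The circuit also has finitely many *tests* $(Q,B)$, where $Q$ is a nonempty set of bits and $B\subseteq[d']$.

In an *execution*, the base items are independent, the inputs have countable alphabets, the masks are uniform bits, and
$$M_t^1+M_t^2+M_t^3+W_t=g_t(\Gamma_t)\tag{2}$$
for some Boolean functions $g_t$. The execution is *valid* for budgets $a$ if $H(X_i)\le a_i$ for all $i$ and, for each test, the sum $\sum Q$ of the bits in $Q$ is fair given $X_B$.

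We repeatedly use one consequence of (2):

> **(F)** In an execution, any three bits of gate $t$ are jointly uniform and independent of $E_t$.

The circuit does not specify the functions $g_t$. The key to the next lemma is that tests can nevertheless force a gate to multiply.

**Lemma 1** (Programs as circuits). *From a program one can compute a masked circuit with $d'\ge d$ inputs such that, with $a_i=1$ for $i>d$, the program has a solution if and only if the circuit has a valid execution. The same holds with finite alphabets on both sides.*

### B. Views

For each test $(Q,B)$, split $Q$ into disjoint sparse sets $Q'\ne\varnothing$ and $Q''$. Append two gates $t,t+1$ with
$$\Gamma_t=Q',\qquad\Gamma_{t+1}=Q''\cup\{M_t^1\}.$$
We call the appended gates *linear*: in an execution, the function of such a gate must be the sum of its arguments plus a constant. Appending them does not affect Lemma 1. Let $s$ be the total number of gates, and let $E_{s+1}$ be the set of all items.

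**Lemma 2** (Peeling). *For $t\le s+1$ and sparse $\Gamma\subseteq E_t$, one can compute a chain $E_t=N_0\supset N_1\supset\dots\supset N_k=\Gamma$ with the following property. In every execution of the first $t-1$ gates, each $u\in N_{i-1}\setminus N_i$ is independent of $N_i$, and $(u,N_i)$ determines $N_{i-1}$. The items of $\Gamma$ are mutually independent.*

In particular, every item of $E_t\setminus N_i$ is independent of $N_i$. The *views* are the following sets of items:

- **(V1)** each singleton, and the set of all outputs;
- **(V2)** for each gate $t$, the set $E_t$ together with any proper subset of the masks of $t$;
- **(V3)** for each gate $t$, any member of the chain for $\Gamma_t$ together with all four bits of $t$;
- **(V4)** for each linear gate $t$ and $u\in\Gamma_t$, the set $\Gamma_t\setminus\{u\}$ together with the masks of $t$;
- **(V5)** for each test $(Q,B)$ with appended gates $t,t+1$, the inputs $X_B$ together with $M_t^2,M_t^3,W_t$ and the masks of $t+1$.

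The *weight* of $X_i$ is $a_i$, and the weight of a bit is 1.

**Definition 5** (Weak execution). A *weak execution* assigns to each item a random variable on a countable alphabet so that:

- **(W1)** the base items are independent, with entropies at most their weights;
- **(W2)** each output is a nonconstant function of the base items;
- **(W3)** for each view $V$, every output outside $V$ is independent of $V$, and every base item outside $V$ has a value that is possible jointly with each possible value of $V$.

Nothing here requires masks or outputs to be binary. The views force this.

**Lemma 3** (Rigidity). *(a) In a valid execution, the outputs are mutually independent, and each item is independent of every view that omits it. (b) After its values are renamed, every weak execution is a valid execution.*

### C. Antichain labels

Put $\ell=\lfloor n/2\rfloor-1$. Choose $n_0\ge6$ so that $\binom{n-2}{\ell}$ is at least the number of views whenever $n\ge n_0$. Give each view $V$ its own $\ell$-element set $B_V\subseteq\{3,\dots,n\}$. The items *known* to a group $B\subseteq[n]$ are given by the first applicable line of
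$$K(B)=\begin{cases}\text{all items},&1\in B\text{ or }|B|>\ell,\\ \text{all outputs},&2\in B,\\ V,&B=B_V,\\ \varnothing,&\text{otherwise}.\end{cases}$$
The map $K$ is monotone. The label $\alpha_u$ of an item $u$ is the antichain of minimal $B$ with $u\in K(B)$.

The singleton views make these labels distinct. The only singleton in the label of a base item is $\{1\}$, and the singletons in the label of an output are $\{1\}$ and $\{2\}$.

Let $\pi_a(\alpha_u)$ be the weight of $u$, and put $p=d'-d+3s$. Then $r_a$ is the total weight of the base items.

**Lemma 4** (Realization). *Assign to each item a finite random variable whose entropy equals its weight. Suppose that the base items are mutually independent, the outputs are mutually independent, and each item is independent of every view that omits it. Then the joint entropy of the items lies in $\mathcal I(\pi_a)$.*

**Lemma 5** (Extraction). *Every system with atoms $\pi_a$ has $I(\mathbf S;T)\ge r_a$. If $\mu(\pi_a)=r_a$, a weak execution exists. If $r_a\in\mathcal I(\pi_a)$, one exists on finite alphabets.*

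*Proof of Theorem 1.* Part 1 follows from (1), Lemma 5, and Lemma 4 applied to mutually independent items. The forward implications in parts 2 and 3 follow from Lemmas 5, 3(b) and 1.

Conversely, a solution gives a valid execution, whose inputs we may take to be positive integers. Replace $X_i$ by the pair consisting of $\min(X_i,L)$ and a fresh independent finite variable of entropy $a_i-H(\min(X_i,L))$. This preserves the independences of Lemma 3(a), so Lemma 4 applies. The resulting joint entropy is at most
$$r_a+\sum_i\bigl[H(X_i)-H(\min(X_i,L))\bigr].$$
The sum tends to zero as $L\to\infty$. For a finite solution it vanishes when $L$ is large. ∎

## IV. Undecidability of Compatibility

**Theorem 2.** *Fix $n\ge100$. There is a computable sequence of rational vectors $\pi_k\in[0,1]^{\mathcal A_n}$ and rationals $r_k$, in which only two atoms depend on $k$ and every $\mathcal I(\pi_k)$ is nonempty, such that:*

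1. *no algorithm halts for every $k$, answers "yes" whenever $r_k\in\mathcal I(\pi_k)$, and answers "no" whenever $\mu(\pi_k)>r_k$;*
2. *for some $k$, the floor $\mu(\pi_k)$ equals $r_k$ and is not attained.*

*In particular, both "$r\in\mathcal I(\pi)$" and "$\mu(\pi)=r$" are undecidable for rational inputs.*

We prove the theorem by simulating one counter machine with one program. A transition of such a machine increments a counter, decrements a positive counter, or verifies that a counter is zero.

Let $\phi_x$ denote the $x$th partial recursive function. Korec [16] gives a deterministic machine with 8 counters and 22 increment or test-and-decrement instructions, and a computable map $g$, such that the machine computes $\phi_x(y)$ from $(g(x),y)$. Its size matters only for the constant 100.

Our machine $\mathcal M$ receives $k\ge1$ in a new counter, numbered 1. An opening loop empties this counter into the first input of Korec's machine, which then runs on $(k,0)$. If it halts, $\mathcal M$ accepts when the result is zero and rejects otherwise. The accepting and rejecting states have no outgoing transitions.

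We subdivide every transition by a new state that increments a clock counter. Then no configuration repeats, and each ordered pair of states carries at most one transition. The machine has 10 counters and fewer than $2^7$ states. No recursive set separates $\{x:\phi_x(0)=0\}$ from $\{x:\phi_x(0)=1\}$ [17]. Hence none separates the accepted inputs of $\mathcal M$ from the rejected ones.

The program has five variables $X,X',Y,D,D'$. Values of $X$ and $X'$ stand for alternate time steps, $Y$ measures the counters, and $D,D'$ supply the input. The wires are:

- seven wires encoding a state $\sigma(X)$, and seven encoding a state $\sigma'(X')$;
- $e_j(X,Y)$ and $e'_j(X',Y)$ for each counter $j$;
- $\nu(X,X')$, read as "$X'$ follows $X$", and $\nu'(X,X')$, read as "$X$ follows $X'$";
- a start marker $o(X)$ and input wires $z(D)$, $z'(D')$.

Put $\rho_j=\mathbb E[e_j\mid X]$ and $\rho'_j=\mathbb E[e'_j\mid X']$. A counter value $c$ is represented by $8^{-c}$. The constraints are as follows.

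**(C1) Start.** $\mathbb E[8o-7]=0$ and $\mathbb E[2z+2z'-1]=0$. If $o=1$, then $\sigma$ is the initial state, $\rho_1=\mathbb Ez$, and $\rho_j=1$ for $j>1$.

**(C2) Step.** If $\nu=1$, there is a transition from $\sigma$ to $\sigma'$. Moreover, $8\rho'_j=\rho_j$ if it increments $j$, $\rho'_j=8\rho_j$ if it decrements $j$, and $\rho'_j=\rho_j$ otherwise. If it verifies that $j$ is zero, then $\rho_j=1$. The same holds with primed and unprimed symbols exchanged.

**(C3) Progress.** If $\sigma$ is not accepting, then $\mathbb E[8\nu-\nu'-7o\mid X]=0$. If $\sigma'$ is not accepting, then $\mathbb E[8\nu'-\nu\mid X']=0$.

Each condition takes the form of Definition 3 after multiplication by the indicator of its hypothesis. For example, the update of counter $j$ is
$$\mathbb E[\nu\,(\gamma'e'_j-\gamma e_j)\mid X,X']=0,$$
where $\gamma,\gamma'\in\{1,8\}$ are functions of $(\sigma,\sigma')$.

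**Lemma 6** (Simulation). *Let $0<\theta_1\le\theta_2<1/2$. Give $X,X',Y$ budget 1, give $D$ budget $h(\theta_2)$, and give $D'$ budget $h(1/2-\theta_1)$.*

1. *The program has a solution if and only if $8^{-k}\in[\theta_1,\theta_2]$ for some $k$ that $\mathcal M$ does not reject.*
2. *It has a finite solution if and only if this holds for some $k$ that $\mathcal M$ accepts.*
3. *For this program one may take $n_0=100$ in Theorem 1.*

*Proof of Theorem 2.* Given $k$, compute a rational budget for $D$ strictly between $h(8^{-k})$ and $h(2\cdot8^{-k})$. Compute one for $D'$ strictly between $h(1/2-8^{-k})$ and $h(1/2-8^{-k}/2)$. The corresponding interval $[\theta_1,\theta_2]$ contains $8^{-k}$ and no other power of 8. Let $(\pi_k,r_k)$ be given by Theorem 1. By Lemma 6, there are three cases.

| Behavior of $\mathcal M$ on $k$ | Floor of $\pi_k$ |
|---|---|
| accepts | equal to $r_k$, attained |
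| runs forever | equal to $r_k$, not attained |
| rejects | greater than $r_k$ |

An algorithm as in part 1 would separate the accepted inputs from the rejected ones. The middle case occurs, since otherwise running $\mathcal M$ would separate them. ∎

The same program rules out analytic descriptions. Call a set or function *definable* if it has a first-order definition over $(\mathbb R,+,\times,<,\exp)$ with arbitrary real constants. This covers finite systems of inequalities involving logarithms. It also covers optimization of entropy expressions over distributions on alphabets of fixed size.

**Corollary 1** (No closed form). *For $n\ge100$, neither the set $\{(\pi,r):r\in\mathcal I(\pi)\}$ nor the function $\mu$ is definable.*

*Proof.* Take $\theta_1=\theta_2=\theta$ in Lemma 6. Then $\pi_a$ and $r_a$ are definable functions of $\theta$. The sets $\{\theta:r_a\in\mathcal I(\pi_a)\}$ and $\{\theta:\mu(\pi_a)=r_a\}$ are subsets of $\{8^{-k}:k\ge1\}$. Both are infinite, because the set of accepted inputs is not recursive. By Wilkie's theorem [18], every definable subset of $\mathbb R$ is a finite union of points and intervals, so neither set is definable. ∎

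**Corollary 2** (Unit atoms). *When $n$ is part of the input, "$r\in\mathcal I(\pi)$" and "$\mu(\pi)=r$" are undecidable for $\pi\in\{0,1\}^{\mathcal A_n}$ and integer $r$.*

*Proof.* Delete $D,D'$ together with their wires and constraints, and require $8^k\rho_1=1$ when $o=1$. The program now depends on $k$, and all its budgets are 1. The proof of Lemma 6 applies with $\theta=8^{-k}$ and gives the same three cases. ∎

## V. Discussion

In the model of [6], WESP survives as the upper bound (1). Our results concern the other direction. With 100 or more sources, every decidable rule relating atoms to mutual information either excludes a pair that occurs or admits a pair that does not.

The conclusion does not depend on the leakage in Remark 1. The systems of Lemma 4 have one target component per label, while Lemma 5 covers all systems. The results therefore hold for every class between these two, including the class in which (iii) is imposed on each whole tuple $U_\alpha$.

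The results concern the atoms of Definition 1, and not those of a redundancy measure that satisfies WESP by design. They concern exact answers, and we do not show that the floor cannot be approximated. The constant 100 has not been optimized, and the least number of sources for which compatibility is undecidable remains open.

## Appendix

### A. Proof of Lemma 1

**Step 1 (Normal form).** We reduce the constraints to two kinds. A *fairness condition* says that a wire is fair given $X_B$. A *forbidden pattern* says that $(f_i)_{i\in C}\ne y$ almost surely.

Choose $b\ge1$ with $|\varphi|\le2^{b-1}$ for all constraints. Add $b$ variables of budget 1, each with one wire that is required to be uniform. These wires are the binary digits of a uniform $R\in\{0,\dots,2^b-1\}$ independent of the old variables.

For each constraint $(\varphi,B)$, add a wire $f_\varphi$ whose scope is all the variables. Forbid the patterns that violate
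$$f_\varphi=\mathbf 1\{R<2^{b-1}+\varphi\}.$$
Then $\mathbb E[f_\varphi\mid X_B]=\tfrac12+2^{-b}\,\mathbb E[\varphi\mid X_B]$. Thus the original constraint is equivalent to fairness of $f_\varphi$ given $X_B$.

**Step 2 (The circuit).** For each wire $i$, create a gate with arguments $X_{A_i}$. Call its four bits *wire bits*, and let $F_i$ be their sum. For each unordered pair $u,v$ of distinct wire bits, create a gate with arguments $u,v$, and write $g_{uv}$ for its function.

Let $q$ be a nonconstant polynomial of degree at most two in the wire bits, reduced using $u^2=u$. Let $Q(q)$ contain $u$ for each monomial $u$ of $q$, and the four bits of gate $\{u,v\}$ for each monomial $uv$. To *test $q$ given $X_B$* means to include the test $(Q(q),B)$.

For all distinct wire bits $u,v,w$ and all $\epsilon,\epsilon'\in\{0,1\}$, test without conditioning the polynomials
$$uv+uw+v+\epsilon u+\epsilon'(v+w),\tag{3}$$
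$$uv+vw+uw+\epsilon(u+v)+\epsilon'(v+w).\tag{4}$$
For each fairness condition, test $F_i$ given $X_B$. For each forbidden pattern, test given all inputs the polynomial
$$\sum_{i\in C}(F_i+y_i)M_i^1.\tag{5}$$

By (F), any three wire bits are jointly uniform. Given the inputs, the $F_i$ are fixed and the $M_i^1$ are independent and uniform. Hence (5) is fair given the inputs exactly when $(F_i)_{i\in C}\ne y$ almost surely.

**Step 3 (From a solution to an execution).** Take $g_i=f_i$ and $g_{uv}=uv$. Then $\sum Q(q)$ equals $q$ up to a constant. Expression (3) is uniform because $v$ is fair given $(u,v+w)$. Expression (4) is uniform because it changes when $u,v,w$ are all complemented. The remaining tests express the conditions of the normal form.

**Step 4 (The tests force multiplication).** In a valid execution, write
$$g_{uv}=\lambda_{uv}\,uv+c_{uv}\,v+c_{vu}\,u+\text{const},\qquad\lambda_{uv}=\lambda_{vu}.$$
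The test for (3) with $\epsilon=c_{vu}+c_{wu}$ and $\epsilon'=c_{uw}$ says that
$$\lambda_{uv}\,uv+\lambda_{uw}\,uw+(c_{uv}+c_{uw}+1)v$$
is uniform. If $\lambda_{uv}=1$ and $\lambda_{uw}=0$, this expression is $uv$ or $(u+1)v$, which is not uniform. The same holds with $v$ and $w$ exchanged, so all the $\lambda_{uv}$ have a common value $\lambda$. Since $\lambda u(v+w)$ is never uniform, $c_{uv}=c_{uw}$. Call this constant $c_u$.

We exclude $\lambda=0$ by a parity argument in the style of [19]. In that case
$$g_{uv}+g_{vw}+g_{uw}=(c_v+c_w)(u+v)+(c_u+c_v)(v+w)+\text{const},$$
so one of the sums tested for (4) is constant, a contradiction.

Therefore $g_{uv}=(u+c_u)(v+c_v)+\text{const}$. Rename each wire bit $u$ as $u+c_u$. Now $\sum Q(q)$ equals $q$ up to a constant for every $q$. The sums $f_i=F_i$ are functions of $X_{A_i}$, and the remaining tests say that they satisfy the normal form.

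No step introduces an infinite alphabet, so the finite version also follows. ∎

### B. Proof of Lemma 2

Visit gates $t-1,\dots,1$ in turn, and at each delete two of its bits that lie outside $\Gamma$. This is possible because $\Gamma$ is sparse. Then delete the remaining items outside $\Gamma$ one at a time. These deletions define the chain.

Initially, the joint mass function of $E_t$ is a constant times $\prod_i\Pr(X_i=x_i)$ times the indicators of the equations (2). Suppose that, on reaching a gate, the mass function of the remaining items has this form with the equations of all later gates removed. The two bits to be deleted then occur only in the equation of their own gate, and only through their sum. So each is fair given the items that remain after the deletion, and together with those items it determines the other. Summing over the two bits replaces this indicator by the constant 2, which maintains the form.

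After all gates have been visited, the mass function is a product. This covers the single deletions and the last assertion. ∎

### C. Proof of Lemma 3

**Part (a).** By (F), the items are pairwise independent and the outputs are mutually independent. The outputs form a sparse set, so Lemma 2 completes the case (V1). For the other views, (F) handles the bits of all gates after those named in the view. It remains to check the other omitted items.

For (V2), an omitted bit of gate $t$ and the included masks number at most three, so (F) applies.

A view in (V3) is a function of $N_i$ and of the masks of $t$, which are independent of $E_t$. Lemma 2 therefore handles the items of $E_t\setminus N_i$.

For (V4), the same argument applies to the sparse set $\Gamma_t\setminus\{u\}$. In particular, $u$ is fair given the view. So is $W_t$, which is $u$ plus a function of the view.

The six bits of a view in (V5) are independent of $E_t$, and each omitted item of $E_t$ is independent of $X_B$. Only $M_t^1$ and $W_{t+1}$ remain. Up to functions of the six bits,
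$$M_t^1=\sum Q',\qquad W_{t+1}=\sum Q.\tag{6}$$
The first sum is fair given $X_B$ by (F), applied to the last gate that meets $Q'$. The second is fair given $X_B$ exactly when the test holds.

**Part (b).** We use the following consequence of (W3).

> **(E)** Let a view $V$ contain an item $W$ and a set $C$, and let $u\notin V$. If $W$ is a function of $(C,u)$, then $W$ is a function of $C$.

Indeed, some value $u_0$ is possible jointly with each possible value of $V$. If $W=G(C,u)$, it follows that $W=G(C,u_0)$.

**Step 1 (Removing later masks).** By (W2), $W_t$ is a function of the base items. Remove the masks of gates $s,\dots,t+1$ from its arguments in reverse order. To remove $M_{t'}^c$, apply (E) with the view $E_{t'}\cup\{M_{t'}^{c'}:c'<c\}$. Thus $W_t$ depends only on the inputs and the masks of gates $1,\dots,t$. It follows that the masks of each gate $t$ are independent of $E_t$.

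**Step 2 (Masks and outputs are uniform bits).** This is a variant of the uniformity argument for pairwise independent triples in [20]. Fix possible values of $E_t$ and $M_t^3$, and write $W_t=G(M_t^1,M_t^2)$. By (V2), $W_t$ keeps its unconditional law when we further condition on either mask.

Let $m_1,m_2$ be most likely values of the two masks, with probabilities $p_1,p_2$. Their entropies are at most 1, so $p_1,p_2\ge1/2$. Put $w_0=G(m_1,m_2)$. Conditioning on $M_t^2=m_2$ gives $\Pr(W_t=w_0)\ge p_1$.

Since $W_t$ is nonconstant, it has another possible value $w_1$. This value must occur when $M_t^2=m_2$, say $w_1=G(m,m_2)$. Conditioning on $M_t^1=m$ gives $\Pr(W_t=w_1)\ge p_2$.

Hence $p_1=p_2=1/2$ and $W_t$ is a uniform bit. A variable with entropy at most 1 and largest probability $1/2$ is a uniform bit. This applies to $M_t^1$ and $M_t^2$, and by symmetry to $M_t^3$. Name the values of all these bits 0 and 1.

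As $W_t$ is fair given $E_t$ and any two masks, it changes whenever the third mask changes. So the sum of the four bits of gate $t$ is a function of $E_t$.

**Step 3 (Arguments of a gate).** Suppose inductively that the first $t-1$ gates form an execution, and take the chain for $\Gamma_t$. Suppose that $W_t$ is a function of $N_{i-1}$ and its own masks, as holds for $i=1$. By Lemma 2, it is then a function of $N_i$, its masks, and one item $u\in N_{i-1}\setminus N_i$. By (E) and (V3), $u$ can be removed.

Thus $W_t$ is a function of $\Gamma_t$ and its masks. The masks are independent of $E_t$, so setting them to zero and using Step 2 gives (2).

If gate $t$ is linear, its arguments are independent uniform bits by Lemma 2. By (V4), $g_t$ is fair given all but any one of them. It therefore changes with each argument, and equals their sum plus a constant. This completes the induction.

**Step 4 (Tests).** By (W3), $W_{t+1}$ is independent of the corresponding view in (V5). By (6), the test holds. The budgets hold by (W1). ∎

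### D. Proof of Lemma 4

Let the target components be the items. Place the base items in source 1 and the outputs in source 2.

Source 1 must also recover the outputs. For this we use the standard functional representation [21]. Form a table with one entry for each possible value of the base items. The entry for the actual value is the tuple of outputs. Every other entry is drawn independently from the corresponding conditional law of the outputs. The table has the same product law for every value of the base items, so it is independent of them. Append a fresh uniform bit, and place the result in source 1 as a single component.

Next, encode tuples of items in a large finite cyclic group. For each view $V$, give the members of $B_V$ one share each, uniform subject to the shares summing to the code of $V$. In the same way, share the tuple of all items within each group of $\ell+1$ sources. Use fresh randomness for each sharing, and treat each share as a component.

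Every sharing has at least two shares. Any collection that omits a share from each sharing is jointly uniform and independent of the items and the table. This gives (ii). It also gives (i), since neither a share nor the table with its fresh bit is a function of $T$.

Each group $B$ recovers the items in $K(B)$. If $1\notin B$ and $|B|\le\ell$, then $S_B$ is conditionally independent of all items given those in $K(B)$. In this case $K(B)$ is empty or a view, so each item outside $K(B)$ is independent of $S_B$. Thus (iii) holds and item $u$ has label $\alpha_u$. The atom vector is $\pi_a$, and (1) completes the proof. ∎

### E. Proof of Lemma 5

Consider any system with atoms $\pi_a$, and discard constant components. Every target component has one of the labels $\alpha_u$; write $U_u$ for $U_{\alpha_u}$. For each component $x$, fix a most likely value, called its *mode*. Let $\varepsilon(x)$ be the probability that $x$ differs from its mode. Then
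$$H(x)\ge-\log(1-\varepsilon(x))\ge\varepsilon(x)\log e.\tag{7}$$

**Step 1 (The lower bound).** A target component in source $i$ has $\{i\}$ in its label. So the components of all base items lie in source 1, and they are mutually independent by (ii). Their tuple $\Omega$ has entropy $r_a$. Hence
$$\eta:=I(\mathbf S;T)-r_a=H(T\mid\Omega)\ge0.$$

**Step 2 (Views).** The group $B_V$ recovers $U_V=(U_u)_{u\in V}$. By (iii), each component of an item outside $V$ is independent of $U_V$.

If this item $u$ is a base item, its components are independent with total entropy at most 1. By (7), their values of $\varepsilon$ sum to at most $\ln2$. A union bound gives
$$\Pr(\text{every component of }U_u\text{ is at its mode}\mid U_V)\ge1-\ln2>\tfrac14.\tag{8}$$

**Step 3 (Each output has a component far from constant).** Let $\kappa$ be the number of base items and put $\delta=2^{-8\kappa^2}$. We claim that if $\eta\le1/8$, then each output has a component with $\varepsilon>\delta$.

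The components of an output that lie in source 1 are jointly independent of $\Omega$, so their joint entropy is at most $\eta$. The others, $Z=(z_i)_i$, lie in source 2 and are mutually independent. They satisfy
$$1-\eta\le H(Z)\le1,\qquad H(Z\mid\Omega)\le\eta.$$
Suppose that $\varepsilon(z_i)\le\delta$ for all $i$. Then $H(z_i)\ge\varepsilon(z_i)\log(1/\delta)$, and so $\sum_i\varepsilon(z_i)\le1/8$.

For a base item $u$, call a value of $U_u$ *common* if its probability is at least $2^{-4\kappa}$. By Markov's inequality, $U_u$ is uncommon with probability at most $1/(4\kappa)$.

Let $v$ be a possible nonmodal value of $z_i$, with probability $p_{iv}$. Consider the event that $z_i=v$, all other entries of $Z$ are modal, and all base items are common. The singleton views make $z_i$ independent of each base item. This event therefore has probability at least
$$p_{iv}\left(1-\tfrac18-\tfrac14\right)\ge p_{iv}/2.$$
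On it, the observed value of $\Omega$ has probability at least $2^{-4\kappa^2}$. So the conditional probability of the observed $Z$ given $\Omega$ is at most $2^{4\kappa^2}p_{iv}\le\sqrt{p_{iv}}$.

These events are disjoint for different pairs $(i,v)$. The mode of $z_i$ contributes at most $\varepsilon(z_i)\log e$ to $H(z_i)$. Therefore
$$\eta\ge H(Z\mid\Omega)\ge\frac14\sum_{i,v}p_{iv}\log\frac1{p_{iv}}\ge\frac14\left(1-\eta-\frac{\log e}{8}\right).$$
This forces $\eta>1/8$, which proves the claim.

**Step 4 (Passing to the limit).** When $\eta\le1/8$, assign $U_u$ to each base item $u$. To each output assign one component with $\varepsilon>\delta$. If $\eta=0$, Steps 1–3 show that this is a finite weak execution.

If $\mu(\pi_a)=r_a$, take a sequence of systems with $\eta\to0$. Name the values of each assigned variable $1,2,\dots$ in order of decreasing probability. For a base item, let 1 be the tuple of modes. Each variable has entropy at most 1, so it exceeds $L$ with probability at most $1/\log L$. The joint laws are therefore tight on a countable set, and a subsequence converges in total variation.

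Independences and the bound $1/4$ in (8) pass to the limit. The entropy bounds pass by Fatou's lemma. This gives (W1) and (W3).

Each output has largest probability at most $1-\delta$, so it stays nonconstant. By (7) applied conditionally, the least error probability in guessing an output from the base items is at most $\eta$. This error probability is continuous in total variation, so it is zero in the limit. This gives (W2). ∎

### F. Proof of Lemma 6

**Step 1 (From a solution to a run).** Put $\theta=\mathbb Ez$. By (C1), $\mathbb Ez'=1/2-\theta$, and both numbers lie in $[0,1/2]$. The budgets of $D$ and $D'$ give $\theta\in[\theta_1,\theta_2]$.

Choose a possible value of $X$ with $o=1$. By (C3), some possible value of $X'$ follows it. Again by (C3) and independence, a nonaccepting value that follows a possible value is itself followed by a possible value. We obtain an alternating path that is infinite or ends in the accepting state. Its consecutive values obey (C2).

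In each round of the opening loop, the number representing counter 1 is multiplied by 8. It starts at $\theta>0$ and cannot exceed 1. The path must therefore leave the loop after some number $k$ of rounds. It leaves by the zero test, so $\theta=8^{-k}$, and $k\ge1$ because $\theta<1/2$.

Thus the path starts at the encoding of the initial configuration on input $k$. A zero counter cannot be decremented, since this would produce the probability 8. A positive counter cannot pass a zero test. By induction, the path is the run of $\mathcal M$ on $k$, and so this run does not reject.

If the solution is finite, the path cannot be infinite, because no configuration repeats. In that case $\mathcal M$ accepts $k$.

**Step 2 (From a run to a solution).** Suppose that $8^{-k}\in[\theta_1,\theta_2]$ and that $\mathcal M$ does not reject $k$. Let $\tau$ be its halting time, possibly infinite. Take $D=z$ and $D'=z'$ to be bits with means $8^{-k}$ and $1/2-8^{-k}$. Let each of $X,X',Y$ take the value $i\ge0$ with probability $w_i=\frac78\,8^{-i}$. This law has entropy $\frac87h(1/8)<1$.

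Let $X=i$ represent the configuration at time $\min(2i,\tau)$, and let $X'=i$ represent the one at time $\min(2i+1,\tau)$. This defines $\sigma$ and $\sigma'$. If counter $j$ has value $c$ in the represented configuration, set its wire to $\mathbf 1\{Y\ge c\}$, which has mean $8^{-c}$. Finally put
$$o=\mathbf 1\{X=0\},\qquad\nu=\mathbf 1\{X'=X,\ 2X<\tau\},\qquad\nu'=\mathbf 1\{X=X'+1,\ 2X'+1<\tau\}.$$
Conditions (C1) and (C2) hold by construction. Condition (C3) reduces to $8w_0=7$ and $8w_{i+1}=w_i$.

If $\tau<\infty$, then for large $L$ the wires depend on $X,X',Y$ only through their truncations at $L$. Replacing the variables by these truncations gives a finite solution.

**Step 3 (The number of sources).** The program has 39 wires. Conditions (C1), (C2) and (C3) take 13, 42 and 2 constraints, respectively. Each constraint reads at most 17 wires and satisfies $|\varphi|\le8$.

In Appendix A we may therefore take $b=4$. The normal form has fewer than $2^7$ wires and fewer than $2^6\cdot2^{22}$ forbidden patterns. There are fewer than $2^9$ wire bits, so (3) and (4) give fewer than $2^{30}$ tests.

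In total there are fewer than $2^{31}$ tests, $2^{33}$ gates and $2^{36}$ items. Each gate contributes fewer than $2^{38}$ views, so there are fewer than $2^{72}$ views. Since $\binom{98}{49}\ge2^{98}/99>2^{72}$, we may take $n_0=100$. ∎
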